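# Dispersive Dicke annealers for random number partitioning have a gap exponentially small in $N^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blue-detuned cavity with $N$ atoms has been proposed as an adiabatic solver for number partitioning. We analyze its effective spin model for a fixed number $M$ of modes and i.i.d. bounded couplings with a bounded density. With probability tending to one, the minimum gap in the symmetry sector of the anneal is $2^{-(1+o(1))N^2/4M}$. The fastest monotone schedule that follows the ground state takes time $2^{(1+o(1))N^2/4M}$, far longer than exhaustive search. Gaps of size $2^{-\Theta(N^2)}$ also occur much earlier in the anneal, and they prevent such schedules from quickly reaching exponentially small residues.

---

Quantum annealing encodes a cost function in a spin Hamiltonian and slowly removes a transverse field [1,2]. Interactions mediated by a single bosonic mode are the square of a weighted sum of spins, which is exactly the cost of number partitioning [3]. On this basis Rotondo, Cosentino Lagomarsino and Viola [4] suggested that a blue-detuned disordered Dicke simulator would find good partitions if its atomic detuning were lowered adiabatically. A related trapped-ion scheme followed [5].

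How slowly the detuning must be lowered is a natural question. Smelyanskiy and coworkers [6] obtained a gap of order $N2^{-N/2}$ by an approximate Green function method, but only after replacing the cost by a nonlocal, logarithmically binned oracle. The review [2] lists number partitioning among the problems with undetermined speedup. More generally, crossings between localized states are a known obstacle at weak field [7–9]. Altshuler, Krovi and Roland [10] argued that they produce gaps $e^{-cN\log N}$ in random exact cover, and Knysh and Smelyanskiy disputed this [11]. Gaps that small have since been obtained for specially designed graphs [12,13].

In this Letter we determine the minimum gap and the optimal adiabatic time for the spin model of Ref. [4] on typical random instances. Their logarithms are quadratic in $N$, and we compute the leading coefficient. The mechanism is of the kind proposed in Ref. [10]. We know of no earlier proof of a gap on this scale for a standard random optimization problem.

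We consider the dispersive limit of the multimode Dicke model, in which the photons are eliminated in favor of the exchange couplings of Ref. [4]. For blue detuning, in units of the exchange energy,

$$H(\Delta)=\sum_{k=1}^M\Big(\sum_{i=1}^N g_{ik}\sigma_i^x\Big)^2+\Delta\sum_{i=1}^N\sigma_i^z .\tag{1}$$

We fix $M$ and take the vectors $g_i\in[-1,1]^M$ independent, with a common density bounded by $B$. Standard random number partitioning is the case $M=1$ with $g_i$ uniform on $[0,1]$. Larger $M$ gives vector balancing.

After reversing the sign of $\Delta$ by a unitary transformation, Eq. (1) reads in the $\sigma^x$ basis

$$H=V-\Delta A,\qquad V(s)=|R(s)|^2,\qquad R(s)=\sum_i s_ig_i ,\tag{2}$$

where $A$ is the sum of the single spin flips and $R$ is the residue. The anneal stays in the sector even under $s\to-s$, and we always work in this sector. Its basis consists of the $2^{N-1}$ partitions $\{s,-s\}$, whose flip distance satisfies $d(s,t)\le N/2$. We write $E_0$, $\psi$ and $\gamma(\Delta)$ for the ground energy, ground state and gap. The optimal partition $s^*$ has residue $r=2^{-N/M}$ up to powers of $N$ [14].

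All the following results hold with probability tending to one as $N\to\infty$. They are proved in the supporting material. The first is

$$\boxed{\ \min_{\Delta\ge0}\gamma(\Delta)=2^{-N^2/4M+O(N^{3/2}\sqrt{\log N})}\ }\tag{3}$$

and every minimizing field satisfies $\Delta=2^{-N/2M+O(\sqrt{N\log N})}$.

A small gap alone does not bound a running time, so we also treat the dynamics. By a *schedule* we mean a continuous, piecewise smooth, non-increasing function $\Delta(t)$, which may depend on the instance. Start in the ground state at any field $\Delta_0\ge1$. Let $T_{\rm ad}$ be the infimum of the durations of schedules that reach $\Delta=0$ while keeping the ground-state population at least $2/3$ throughout. Then

$$T_{\rm ad}=2^{N^2/4M+O(N^{3/2}\sqrt{\log N})}.\tag{4}$$

The obstruction is not confined to the exact optimum. Fix any $0<\theta\le1/(6M)$ and put $\Delta_1=2^{-\theta N}$. Then

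$$\min_{\Delta_1^3\le\Delta\le\Delta_1}\gamma(\Delta)=2^{-\Theta(N^2)} .\tag{5}$$

Since $\theta$ is arbitrary, the number of such bottlenecks diverges with $N$.

Now suppose the ground-state population is $F$ when the field passes $\Delta_1$. There is $c>0$, independent of $N$, such that after any further schedule of duration at most $2^{cN^2}$ the measured partition obeys

$$\mathrm{Prob}\big(|R|\le\varepsilon\big)\le1-F+o(1),\tag{6}$$

with $\varepsilon=\Delta_1^5$. Equation (6) also holds with $\Delta_1=N^{8M}\sqrt r$, $\varepsilon=Nr$ and any $c<1/(4M)$. Thus an anneal that is perfectly adiabatic down to $\Delta_1$, and then finishes within this time, finds $s^*$ with vanishing probability.

A heuristic calculation explains the exponent. For a partition with small residue, second-order perturbation theory gives an energy

$$E_s\approx\text{const}+\Big|R(s)-\tfrac12\Delta^2L(s)\Big|^2,\qquad L(s)=\sum_i\frac{s_ig_i}{4|g_i|^4},\tag{7}$$

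up to terms of order $\Delta^4$. The field therefore shifts the numbers being partitioned by about $\Delta^2$, and the optimum is recognized only when $\Delta^2\approx r$. Its last competitor is about $N/2$ flips away, so the tunneling amplitude is $(\sqrt r)^{N/2}=2^{-N^2/4M}$.

The proof treats two choices of parameters together:

- Case A: $\Delta_1=N^{8M}\sqrt r$ and $\varepsilon=Nr$.
- Case B: $\Delta_1=2^{-\theta N}$ and $\varepsilon=\Delta_1^5$.

Put $\rho=N^{10}\Delta_1^2$. The *targets* are $\mathcal T=\{s:|R(s)|\le\varepsilon\}$, and the *competitors* are $\mathcal C=\{s:|R(s)|\le4\rho\}\supset\mathcal T$. First, distinct competitors are far apart, as in the overlap gap property of Ref. [15]:

$$d(s,t)\ge D,\qquad D=\tfrac N2-C\sqrt{N\log N}\ \ \text{(A)},\qquad D=\beta N\ \ \text{(B)},\tag{8}$$

for constants $C,\beta>0$. Second, for all $\Delta\le\Delta_1$ each target carries a localized dressed state $\chi_s$, with energy $E_s$, such that

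$$\|(H-E_s)\chi_s\|\le\eta,\qquad \eta=\Delta_1^{D}\,2^{O(N^{3/2}\sqrt{\log N})}.\tag{9}$$

Third, none of these states is the ground state at $\Delta=\Delta_1$:

$$E_s-E_0>\varepsilon^2\quad\text{for all }s\in\mathcal T .\tag{10}$$

The third step is the delicate one. The objection of Ref. [11] was that crossings between typical levels say little about the lowest level. We avoid level statistics altogether. The function $E_0$ is concave in the couplings up to a quadratic term, so its gradient is stable under tiny changes of the instance. Such changes replace the targets by distant partitions, whose dressed energies have measurably different gradients. Hence the ground state cannot typically be a target.

In conclusion, monotone adiabatic operation of the partitioning annealer (1) is much slower than enumerating all partitions. Our results are asymptotic and concern continuously distributed couplings in the dispersive model, without cavity loss. They leave open protocols that abandon the ground state early or vary the controls non-monotonically, such as the Grover scheme of Ref. [16].

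## References

1. E. Farhi *et al.*, Science **292**, 472 (2001).
2. T. Albash and D. A. Lidar, Rev. Mod. Phys. **90**, 015002 (2018).
3. S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998).
4. P. Rotondo, M. Cosentino Lagomarsino and G. Viola, Phys. Rev. Lett. **114**, 143601 (2015).
5. T. Graß *et al.*, Nat. Commun. **7**, 11524 (2016).
6. V. N. Smelyanskiy, U. v. Toussaint and D. A. Timucin, arXiv:quant-ph/0202155.
7. M. H. S. Amin and V. Choi, Phys. Rev. A **80**, 062326 (2009).
8. E. Farhi *et al.*, arXiv:0909.4766.
9. S. Knysh, Nat. Commun. **7**, 12370 (2016).
10. B. Altshuler, H. Krovi and J. Roland, Proc. Natl. Acad. Sci. USA **107**, 12446 (2010).
11. S. Knysh and V. Smelyanskiy, arXiv:1005.3011.
12. B. F. Schiffer *et al.*, Phys. Rev. Research **6**, 013271 (2024).
13. X. Zhao, F. Wang and B. Wu, arXiv:2612.24155.
14. N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, J. Appl. Probab. **23**, 626 (1986); K. P. Costello, Israel J. Math. **172**, 145 (2009).
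15. D. Gamarnik and E. C. Kızıldağ, Ann. Appl. Probab. **33**, 5497 (2023).
16. G. Anikeeva *et al.*, PRX Quantum **2**, 020319 (2021).
17. R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, 1976), Sec. 19.
18. Yu. A. Brudnyi and M. I. Ganzburg, Math. USSR Izv. **7**, 345 (1973).
19. J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).
20. P. Diaconis and D. Stroock, Ann. Appl. Probab. **1**, 36 (1991).
21. S. Boixo, E. Knill and R. D. Somma, Quantum Inf. Comput. **9**, 833 (2009).

---

# Supporting material

Throughout, $N$ is large. Constants may depend on $M$, $\theta$ and the coupling density. For a given $s$ we put $h_i=s_ig_i$, and $s^i$, $s^{ij}$ denote $s$ with one or two spins flipped. We use two standard facts.

*Local limit theorem* [17]. The density $\pi_n$ of a sum of $n$ i.i.d. centered bounded vectors in $\mathbb R^M$ with a bounded density satisfies $n^{M/2}\pi_n(x)\to a>0$, uniformly in $|x|\le1$.

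*Sublevel bound* [18]. If a polynomial $Q$ of degree at most $m$ in $n$ variables has a coefficient of modulus at least $a$, then $\{x\in[-1,1]^n:|Q(x)|\le t\}$ has volume at most $C_{m,n}(t/a)^{1/m}$.

## S.I. Derivation of Equation (8)

Every nonempty signed sum of distinct couplings has density at most $B$. For distinct partitions, $(R(s),R(t))=(Y+Y',Y-Y')$ with $Y,Y'$ independent sums of this kind. The joint density of two residues is therefore at most $B^2$.

In case A, Hoeffding's inequality bounds the expected number of pairs in $\mathcal C$ at distance below $N/2-x$ by

$$O(4^N\rho^{2M}e^{-2x^2/N})=N^{O(1)}e^{-2x^2/N}.$$

This vanishes for $x=C\sqrt{N\log N}$ with $C$ large.

In case B, a pair at distance below $\beta N$ yields a signed sum of fewer than $\beta N$ couplings with norm at most $4\rho$. This has probability $O((2e/\beta)^{\beta N}\rho^M)$, which vanishes for small $\beta$. This proves Eq. (8).

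Three more properties hold with probability $1-o(1)$.

**(T1)** *Every signed sum of $n\ge1$ distinct couplings has norm at least $N^{-2n}$.*

The failure probability is $O\big(\sum_n(2N)^nN^{-2n}\big)=O(1/N)$.

**(T2)** *$|R(s^*)|\le Nr$, and $V(s)\ge V(s^*)+\kappa$ for $s\ne s^*$, where $\kappa=N^{-4M}r^2$.*

Multiplying the $g_i$ by independent random signs only relabels the partitions, so here we may assume that their law is symmetric. Let $Z$ count the partitions with $|R|\le Nr$. The local limit theorem gives $\mathbb EZ=\Theta(N^{M/2})$.

Consider a pair differing on $n$ sites, with $|n-N/2|\le N^{2/3}$. Near the origin its joint density is $2^{-M}\pi_n\pi_{N-n}=(1+o(1))a^2N^{-M}$, which is asymptotically the product of the marginals. The other pairs form a fraction at most $2e^{-2N^{1/3}}$ and have density at most $B^2$. Hence $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$, and $Z>0$ with probability $1-o(1)$.

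Finally, the expected number of pairs with $|R(s)|\le Nr$ and $0\le|R(t)|-|R(s)|\le\sqrt\kappa$ is $O(4^N(Nr)^{2M-1}\sqrt\kappa)=O(1/N)$.

**(T3)** *$|L(s)|\ge N^{-9M}$ whenever $|R(s)|\le Nr$.*

Fix $s$, the vectors $h_3,\dots,h_N$, and $z=h_1+h_2$. The first component of $4|h_1|^4|z-h_1|^4L(s)$ is a polynomial in $h_1$ of degree at most $8$, with a linear coefficient equal to $|z|^4$. So the set of $h_1$ with $|L(s)|<N^{-9M}$ has volume $O(N^{-9M/8}|z|^{-1/2})$.

For each $z$, the condition $|z+\sum_{i\ge3}h_i|\le Nr$ has probability $O((Nr)^M)$. Integrating over $z\in[-2,2]^M$ and summing over $s$ gives a failure probability $O(N^{-M/8})$.

## S.II. Derivation of Equation (9)

We assume Eq. (8) and (T1). As in localization theory [19], we first isolate a sparse set of resonant sites. For $0<\Delta\le\Delta_1$ define

$$\ell=\big\lceil\sqrt{N/\log N}\,\big\rceil,\quad w=N^{-4\ell},\quad q=\frac{2N\Delta}{w},\quad p=q\,\Delta_1^{-5/\ell}.$$

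Both $p$ and $q$ equal $\Delta\,2^{O(\sqrt{N\log N})}$. Also $q/p\le1/2$ and $Np=o(1)$. Let $\Lambda=\{s:V(s)<w\}\supset\mathcal C$. By (T1), distinct points of $\Lambda$ are more than $\ell$ apart.

For $|E|\le\sqrt{\Delta_1}$ we have $V-E\ge w/2$ off $\Lambda$. Thus $G=(H_{\Lambda^c}-E)^{-1}$ is positive definite, has norm at most $4/w$, and is given by its Neumann series. The Schur complement of $H-E$ on $\Lambda$ is

$$K_{st}(E)=(V(s)-E)\delta_{st}-\sum_{s=x_0,x_1,\dots,x_n=t}\Delta^n\prod_{j=1}^{n-1}\frac1{V(x_j)-E}.$$

The sum runs over walks whose interior lies outside $\Lambda$. The walks of length $n$ from a given point have total weight at most $q^n$.

The number of eigenvalues of $H$ below $E$ equals the number of negative eigenvalues of $K(E)$. This remains true if the same points of $\Lambda$ are deleted from both matrices.

Put

$$\xi=N^{10}\Delta^2,\qquad u(E)=E+\Delta^2\sum_i(4|g_i|^2-E)^{-1}.$$

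Then $1\le u'\le2$ and $0\le u(E)-E\le N^5\Delta^2$. We claim that, as quadratic forms on $\Lambda$,

$$V-\xi|R|-\xi^2\le K(E)+u(E)\le V+\xi|R|+\xi^2 .\tag{S.1}$$

Indeed, (T1) gives $V(s^i)-E\ge N^{-4}$ and $V(s^{ij})-E\ge N^{-8}$ for $s\in\Lambda$. Since $V(s^i)=4|g_i|^2+O(|R(s)|)$, the walks of length two have weight $u(E)-E+O(N^9\Delta^2|R(s)|)$. Those of length four are closed and have weight at most $2N^{18}\Delta^4$. All others have length at least five, and form a symmetric matrix with row sums at most $2q^5\le\Delta^4$. This proves (S.1).

For $s\in\mathcal T$, let $H^s$ be $H$ with $\mathcal C\setminus\{s\}$ deleted, and let $E_s\in[-N\Delta,V(s)]$ be its lowest eigenvalue. Let $H^\circ$ be $H$ with all of $\mathcal C$ deleted. By (S.1), $K_{ss}\le3\rho^2-u$, while $K\ge11\rho^2-u$ on $\Lambda\setminus\mathcal C$. Hence

$$u(E_s)\le3\rho^2,\qquad H^\circ-E_s\ge4\rho^2 .\tag{S.2}$$

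So $E_s$ is simple, and its nonnegative eigenvector does not vanish at $s$. We normalize it by $\chi_s(s)=1$ and extend it by zero. It is smooth in $\Delta$ and satisfies

$$0\le\chi_s(x)\le p^{d(x,s)} .\tag{S.3}$$

To see this, let $x$ attain the maximum $m\ge1$ of $\chi_s(x)p^{-d(x,s)}$. If $x\notin\Lambda$, the eigenvalue equation gives $m\le(q/p)m$. If $x\in\Lambda\setminus\mathcal C$, row $x$ of $K(E_s)$ annihilates $\chi_s|_\Lambda$, which gives

$$8\rho^2m\le m\sum_{n>\ell}(q/p)^n\le m\Delta_1^5 .$$

Both are impossible, so $x=s$ and (S.3) follows.

Let $X$ be the matrix with columns $\chi_s$, $s\in\mathcal T$. Let $X_0$ be the matrix of the corresponding basis vectors, and put $\mathcal E=\mathrm{diag}(E_s)$. The vector $(H-E_s)\chi_s$ is supported on $\mathcal C\setminus\{s\}$, where its entries have modulus at most $N\Delta p^{D-1}\le p^D$. The matrix with zero diagonal and off-diagonal entries $p^{d(x,y)}$ has norm at most $2Np$. Therefore

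$$\|X-X_0\|\le2Np,\qquad\|HX-X\mathcal E\|\le\eta:=2^Np^D\big|_{\Delta=\Delta_1}.\tag{S.4}$$

This proves Eq. (9).

For the dynamics we also need

$$\|\partial_\Delta X\|\le17N^2/w .\tag{S.5}$$

The derivative $\partial_\Delta\chi_s$ vanishes on $\mathcal C$. Elsewhere it equals $(H^\circ-E_s)^{-1}y$, where $y$ is the restriction of $(A+\partial_\Delta E_s)\chi_s$. Since $|\partial_\Delta E_s|\le N$, we have $|y(x)|\le2Np^{d(x,s)-1}$.

Let $z=Gy|_{\Lambda^c}$, extended by zero. The Neumann series gives $|z(x)|\le(8N/w)p^{d(x,s)-1}$, so the vectors $z$ form a matrix of norm at most $16N^2/w$. The remainder $y-(H^\circ-E_s)z$ is supported on $\Lambda\setminus\mathcal C$, with entries of modulus at most $4Np^\ell$. By (S.2), the remainders contribute at most $2^NNp^\ell/\rho^2=o(1)$. This proves (S.5).

## S.III. Derivation of Equation (10)

In this section $\Delta=\Delta_1$, and $\tilde O(x)$ denotes a quantity bounded by $x\,2^{O(\sqrt{N\log N})}$. Call an instance *typical* if it satisfies Eq. (8), (T1)–(T3) and, in case B, property (T4) below. Let $\mathcal A$ be the set of typical instances violating Eq. (10). We show that $\mathbb P(\mathcal A)\to0$. Since $\mathbb P$ is at most $2^MB$ times the law in which $g_1$ is uniform on the cube, we may work with the latter law.

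*Stability of the gradient.* For $g\in\mathcal A$, select the first target $s$, in a fixed order, that violates Eq. (10). Put $\phi=\chi_s/\|\chi_s\|$ and

$$v_i=2\sum_x\phi(x)^2x_iR(x)\in\mathbb R^M .$$

Thus $v$ is the gradient of $\langle\phi,H\phi\rangle$ in the couplings at fixed $\phi$.

Divide $[-1,1]$ into intervals of equal length $\delta\in[N\varepsilon,2N\varepsilon]$. Obtain $g'$ from $g$ by resampling $g_{11}$ uniformly within its interval, and mark by a prime the objects belonging to $g'$. By Cauchy–Schwarz, $\mathbb P(\mathcal A)^2\le\mathbb P(g,g'\in\mathcal A)$.

The function $\Phi=N|g|^2-E_0(g)$ on $\mathbb R^{NM}$ is a supremum of convex functions. It is smooth because $E_0$ is simple, by Perron–Frobenius. On $[-2,2]^{NM}$ its partial derivatives are bounded by $8N$.

Integrating along a coordinate $\nu$ and using the bounded density gives $\mathbb E\,\partial_\nu^2\Phi=O(N)$. Positivity of the Hessian then gives

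$$\mathbb E|\partial_\mu\partial_\nu E_0|=O(N)\quad\text{for all }\mu,\nu.\tag{S.6}$$

The same holds when $g$ is shifted by a fixed amount of at most $\delta$ along one coordinate.

Let $\mathbf 1_\nu$ be a coordinate unit vector. For $g\in\mathcal A$, the trial state $\phi$ gives

$$E_0(g\pm\delta\mathbf 1_\nu)\le E_0(g)\pm\delta v_\nu+2\delta^2.$$

Consequently

$$|v_\nu-\partial_\nu E_0(g)|\le2\delta+\int_{-\delta}^{\delta}|\partial_\nu^2E_0(g+t\mathbf 1_\nu)|\,dt .$$

Likewise, $|\partial_\nu E_0(g)-\partial_\nu E_0(g')|$ is at most the integral of $|\partial_{g_{11}}\partial_\nu E_0|$ over shifts of $g_{11}$ in $[-\delta,\delta]$. Using (S.6) and summing over $\nu$,

$$\mathbb E\big[\,|v-v'|\,;\ g,g'\in\mathcal A\,\big]=O(N^2\delta).$$

If $s$ and $s'$ are the same partition, then $|g_{11}-g'_{11}|\le2\varepsilon$, which has probability at most $4/N$. By Markov's inequality, we obtain $\mathbb P(\mathcal A)^2=O(1/N)$ once we exclude

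$$g,g'\in\mathcal A,\qquad s'\ne\pm s,\qquad|v-v'|\le N^3\delta .\tag{S.7}$$

Represent each partition $x$ by a configuration nearest to $s$. Then

$$s_iv_i=\lambda-4\sum_{x:\,x_i\ne s_i}\phi(x)^2R(x),\qquad\lambda=2\sum_x\phi(x)^2R(x).\tag{S.8}$$

Write $e(h)=4|h|^2$, $e_i=e(h_i)$ and $e_{ij}=e(h_i+h_j)$. The eigenvalue equations at $s$ and $s^i$, together with (S.3), give

$$\chi_s(s^i)=\frac{\Delta}{e_i}+\tilde O(\Delta^3),\qquad E_s=-\Delta^2\sum_j\frac1{e_j}+\tilde O(\Delta^4).\tag{S.9}$$

*Case A.* Insert (S.9) and $R(s^i)=R(s)-2h_i$ into (S.8). This gives

$$v_i=-\Delta^2s_iL(s)+\Delta^2\frac{g_i}{2|g_i|^4}+O(\varepsilon).$$

The second term changes by $o(\varepsilon)$ between $g$ and $g'$. If $s'\ne\pm s$, choose $i$ with $s_i'=s_i$ and $j$ with $s_j'=-s_j$. Then

$$s_i(v_i-v_i')+s_j(v_j-v_j')=-2\Delta^2L(s)+O(\varepsilon).$$

By (T3) the right side has norm at least $N^7r$, whereas $N^3\delta\le2N^5r$. This excludes (S.7).

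*Case B.* There are now too many targets for (T3), so we go to the next order. Put $b_{ij}=1/e_i+1/e_j$. The eigenvalue equations at $s^{ij}$ and $s^i$ give

$$\chi_s(s^{ij})=\frac{\Delta^2b_{ij}}{e_{ij}}+\tilde O(\Delta^4),\qquad
\phi(s^i)^2=a_i+2\Delta^4\sum_{j\ne i}\frac{b_{ij}}{e_i^2e_{ij}}+\tilde O(\Delta^6).$$

Here $a_i=\Delta^2e_i^{-2}\big[1-\Delta^2\sum_j(2e_i^{-1}e_j^{-1}+e_j^{-2})\big]$ does not depend on $s$. Hence

$$s_iv_i=\lambda+8a_ih_i+\Delta^4\sum_{j\ne i}U(h_i,h_j)+\tilde O(\Delta^6),\tag{S.10}$$

where, with $b=1/e(x)+1/e(y)$,

$$U(x,y)=\frac{16\,b\,x}{e(x)^2e(x+y)}+\frac{8\,b^2(x+y)}{e(x+y)^2}.$$

Suppose (S.7) holds, and let $J=\{j:s_j\ne s'_j\}$. Both partitions lie in the set $\Lambda$ of the instance $g$, so $\ell<|J|<N-\ell$. Let $W(x,y)$ be the first component of $U(x,y)-U(x,-y)$, and put

$$f(x)=\sum_{j\in J}W(x,h_j).$$

In (S.10) for $g'$, replacing $g'$ by $g$ in the terms containing $a_i$ and $U$ costs $\tilde O(\Delta^7)$. Subtract the two versions of (S.10) for $i\notin J$. Since $\lambda-\lambda'$ does not depend on $i$ and $N^3\delta=\tilde O(\Delta^5)$, the numbers $f(h_i)$, $i\notin J$, agree to within $\tilde O(\Delta)$. This contradicts the following property, which holds with probability $1-o(1)$ under the original law.

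**(T4)** *For no $s$ and no $J$ with $\ell<|J|<N-\ell$ do all the numbers $f(h_i)$, $i\notin J$, agree to within $\sqrt\Delta$.*

Let $k=\lceil5/\theta\rceil$. Let $\partial$ denote the derivative in the first component of $y$, and consider the fixed rational function

$$\mathcal J=\det\big[\partial W(x_a,y_b)-\partial W(x_0,y_b)\big]_{a,b=1}^k .$$

It is not identically zero. Indeed, take the $2k+2$ points $\pm x_0,\dots,\pm x_k$ distinct. Along $y=-x_a+(t,0,\dots,0)$, the function $W(x_a,y)$ has a pole of order three at $t=0$, while the other $W(x_{a'},y)$ are regular. The $k$ row functions of $y$ are therefore linearly independent, and some choice of the $y_b$ gives $\mathcal J\neq0$.

Apply the sublevel bound to the numerator of $\mathcal J$; its denominator is bounded on the cube. For a large constant $C'$, with probability $1-o(1)$, we get $|\mathcal J|\ge N^{-C'}$ for all of the at most $(2N)^{2k+1}$ choices of distinct signed couplings as arguments.

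Now fix $s$ and $J$. Choose $x_0,\dots,x_k$ among the $h_i$ with $i\notin J$, and $y_1,\dots,y_k$ among the $h_j$ with $j\in J$. Regard $(f(x_a)-f(x_0))_{a=1}^k$ as a function of the first components of the $y_b$, with everything else fixed. This is a rational map whose degree is bounded in terms of $k$, and its Jacobian is $\mathcal J$.

By Bézout's theorem each value has $O(1)$ nondegenerate preimages. The change of variables formula and the density bound $B^k$ show that

$$\mathbb P\Big(|\mathcal J|\ge N^{-C'},\ \max_a|f(x_a)-f(x_0)|\le\sqrt\Delta\Big)=O(N^{C'}\Delta^{k/2})=O(N^{C'}2^{-5N/2}).$$

A union bound over the at most $4^N$ pairs $(s,J)$ proves (T4), and with it Eq. (10).

Combining Eq. (10) with (S.4) and $H\psi=E_0\psi$ gives

$$\|X^{\mathsf T}\psi\|\le\eta/\varepsilon^2=2^{-\Omega(N^2)}\qquad\text{at }\Delta=\Delta_1 .\tag{S.11}$$

## S.IV. Derivation of Equations (3) and (5)

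*Upper bounds.* Put $\Delta_2=0$ in case A and $\Delta_2=\Delta_1^3$ in case B. At $\Delta_2$ the ground state has weight $1-o(1)$ on $\mathcal T$. In case A this follows from (T2).

In case B we have $\xi=N^{10}\Delta_1^6\ge Nr$ at this field. Since $K(E_0)\ge0$, Eq. (S.1) at $s^*$ gives $u(E_0)\le3\xi^2$. Now use $K(E_0)\psi|_\Lambda=0$, the lower bound in (S.1), and $\xi|R|\le(V+\xi^2)/2$. The result is

$$\sum_{s\in\Lambda}\psi(s)^2V(s)\le9\xi^2=o(\varepsilon^2).$$

Moreover $\|\psi|_{\Lambda^c}\|\le N\Delta\|G\|\le2q$. The claim follows from Markov's inequality.

So at $\Delta_2$ some target has $\psi(s)\ge2^{-N/2}$. By positivity, the overlap of $\psi$ with $\phi=\chi_s/\|\chi_s\|$ exceeds $2^{-N}$ there. By (S.11) it is below $2^{-N}$ at $\Delta_1$. By continuity it equals $2^{-N}$ at some intermediate field.

At that field, $\|(H-E_s)\phi\|\le\eta$ implies $|E_0-E_s|\le2^N\eta$. The part of $\phi$ orthogonal to $\psi$ has norm at least $1/2$, so an excited level lies within $2\eta$ of $E_s$. Thus

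$$\min_{\Delta_2\le\Delta\le\Delta_1}\gamma(\Delta)\le2^{N+1}\eta .$$

In case A, $\log_2\eta=-N^2/4M+O(N^{3/2}\sqrt{\log N})$. In case B, $\log_2\eta=-(\theta\beta+o(1))N^2$.

*Lower bounds.* We use the path method of Ref. [20]. For $\Delta>0$ the eigenvalue equation gives $\psi(x)\ge\mu\psi(y)$ for neighbors $x,y$, where $\mu=\Delta/(MN^2+N\Delta)$. Write a real normalized first excited state as $\zeta\psi$. Then

$$\gamma=\Delta\sum_{\text{edges }xy}\psi(x)\psi(y)[\zeta(x)-\zeta(y)]^2,\qquad
1=\tfrac12\sum_{x,y}\psi(x)^2\psi(y)^2[\zeta(x)-\zeta(y)]^2 .$$

Join any $x$ and $y$ by a shortest path. It has at most $N/2$ edges, and each edge $ab$ on it satisfies $\psi(a)\psi(b)\ge\mu^{N/2}\psi(x)\psi(y)$. Cauchy–Schwarz gives

$$\psi(x)\psi(y)[\zeta(x)-\zeta(y)]^2\le\frac{N\gamma}{\Delta\mu^{N/2}}.$$

Since $(\sum_x\psi(x))^2\le2^N$, we obtain

$$\gamma(\Delta)\ge\frac{\Delta\,\mu^{N/2}}{N2^N}.\tag{S.12}$$

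The right side increases with $\Delta$. This completes Eq. (5). It also gives $\gamma\ge2^{-N^2/4M-O(N\log N)}$ for $\Delta\ge\Delta_-:=N^{-8M}\sqrt r$.

For $\Delta\le\Delta_-$ we have $\xi\le N^{-4M-2}r$. Put $x_1=(V(s^*)+\kappa)^{1/2}\le2Nr$. Then $\xi x_1+\xi^2\le\kappa/4$, and $x^2-\xi x$ increases for $x\ge x_1$. By (S.1) and (T2),

$$K_{s^*s^*}+u\le V(s^*)+\tfrac14\kappa,\qquad K+u\ge V(s^*)+\tfrac34\kappa\ \text{ on }\Lambda\setminus\{s^*\}.$$

Counting negative eigenvalues of $K$ and using $u'\le2$ gives $\gamma\ge\kappa/4=2^{-O(N)}$. This proves Eq. (3).

It also shows that every minimizing field exceeds $\Delta_-$. Comparing (S.12) with Eq. (3) bounds that field above by $2^{-N/2M+O(\sqrt{N\log N})}$.

## S.V. Derivation of Equations (4) and (6)

Let $\Psi(t)$ evolve under a schedule that starts at $\Delta_1$ and lasts a time $T$. The vector $\alpha=X^{\mathsf T}\Psi$ obeys

$$i\dot\alpha=\mathcal E\alpha+(HX-X\mathcal E)^{\mathsf T}\Psi+i\dot\Delta\,(\partial_\Delta X)^{\mathsf T}\Psi .$$

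The first term preserves $\|\alpha\|$. By monotonicity, $\int|\dot\Delta|\,dt\le\Delta_1$. So (S.4) and (S.5) give

$$\|\alpha(T)\|\le\|\alpha(0)\|+\eta T+17N^2\Delta_1/w,$$

and the last term is $o(1)$. By (S.4) and (S.11), $\|\alpha(0)\|\le\sqrt{1-F}+o(1)$. The probability of measuring a target is $\|X_0^{\mathsf T}\Psi(T)\|^2$. Therefore

$$\sqrt{\mathrm{Prob}(|R|\le\varepsilon)}\le\sqrt{1-F}+\eta T+o(1),\tag{S.13}$$

uniformly over schedules and initial states. This proves Eq. (6), with any $c<1/(4M)$ in case A and any $c<\theta\beta$ in case B.

A schedule admitted in the definition of $T_{\rm ad}$ has $F\ge2/3$, and it ends on $s^*$ with probability at least $2/3$. In case A, Eq. (S.13) then forces $\eta T\ge1/5$. This is the lower bound in Eq. (4).

For the upper bound we first bound the length of the curve $\psi(\Delta)$, $0\le\Delta\le\Delta_0$. Let $n=2^{N-1}$ and $Q(E,\Delta)=\det(E-H)$. Let $Q_x$ be the principal minor omitting $x$. Then $\psi(x)^2=Q_x/\partial_EQ$ at $E=E_0(\Delta)$.

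The analytic branch $E_0(\Delta)$ lies on an irreducible plane curve of degree at most $n$. By Bézout's theorem, $\psi(x)$ is either constant or takes each value at most $n^2$ times. Its total variation is thus at most $n^2$, and the curve has length at most $\mathcal L=8^N$.

We now use the dephasing method of Ref. [21]. Cut the curve into $m=N\mathcal L^2$ arcs of length at most $\mathcal L/m$. At the start of each arc, hold the field fixed for a time $t\le\tau=Nm/\gamma_{\min}$, where $\gamma_{\min}$ is the minimum in Eq. (3). Then cross the arc arbitrarily quickly.

If the state is $z\psi+\Psi^\perp$ before waiting, its amplitude on the next ground state $\tilde\psi$ is, up to a phase,

$$z\langle\tilde\psi,\psi\rangle+\langle\tilde\psi,e^{-i(H-E_0)t}\Psi^\perp\rangle .$$

Averaged over $t\in[0,\tau]$, the cross term in its squared modulus has size at most $4/(\gamma_{\min}\tau)$. For some $t$ the ground-state population therefore drops by at most $(\mathcal L/m)^2+4/(Nm)$.

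The total loss over all arcs is at most $5/N$, plus an arbitrarily small error from the finite speed of the ramps. During a ramp the ground state moves by at most $\mathcal L/m$, so the population stays $1-o(1)$ throughout. The duration is at most $m\tau+1=2^{O(N)}/\gamma_{\min}$. Together with Eq. (3), this proves Eq. (4).
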